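\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pk}{\mathcal{P}_k}

\title{Peeling Beats Every Oneshot Mechanism:\\ Differentially Private Selection beyond Top-$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A oneshot mechanism adds noise to the input weights once and returns the best solution for the noisy weights. For top-$k$ selection and spanning trees, such mechanisms are as accurate as peeling, which makes one private choice at a time. Both reduce the error for solutions of size $k$ from about $k^2$ under pure differential privacy to about $k^{3/2}$ under approximate differential privacy. We show that the two approaches differ in power. A balanced form of peeling attains error $\widetilde O(k^{3/2})$, in polynomial time, for every problem with a polynomial-size dynamic program. In contrast, for shortest paths with at most $k$ edges, every private oneshot mechanism has error $\Omega(k^{2-\gamma})$ on graphs of polynomial size, for any fixed $\gamma>0$. The noise may have an arbitrary joint distribution. The proof shows that accuracy forces a rigid structure on the noise, and then builds a hierarchical network in which noise with this structure averages out.
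\end{abstract}

\section{Introduction}

Many analyses of sensitive data end by publishing a choice, such as a set of features, a route, or a segmentation of a time series. Differential privacy \citep{DMNS06,DKMMN06} requires the distribution of this choice to be insensitive to any one person's data. We consider choices made of at most $k$ out of $m$ items, where a person can change the weight of every item by one. The error of a choice is the gap between its total weight and the best feasible total weight.

The basic example is top-$k$ selection, in which every $k$-set is feasible. The exponential mechanism \citep{MT07} gives pure privacy with error $\widetilde O(k^2/\eps)$.\footnote{The notation $\widetilde O$ suppresses logarithmic factors, including those in $1/\delta$.} Under approximate privacy, \emph{peeling} selects the items one by one and improves this to $\widetilde O(k^{3/2}/\eps)$. The exponent $3/2$ is optimal \citep{SU17}. \citet{QSZ21}, following \citet{DSZ15}, obtained the same rate with a \emph{oneshot} mechanism, which perturbs each weight once with Laplace noise and calls a non-private solver. \citet{DR19} did so with Gumbel noise. Qiao et al.\ close by asking for a fuller comparison between the oneshot mechanism and other approaches.

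The comparison matters well beyond top-$k$, because the oneshot recipe applies to any feasible family and treats the solver as a black box. It has had considerable success. It attains the $k^{3/2}$ rate for minimum spanning trees \citep{PRWZ25}. Under the weaker $\ell_1$ notion of adjacency, it gives accurate shortest paths \citep{Sea16} and is optimal for spanning trees and perfect matchings \citep{IPR26}. One may therefore hope that, with a suitable noise distribution, one shot is always as good as many.

We show that this is false, by a factor of nearly $\sqrt k$. There are two results.
\begin{itemize}
\item If the feasible solutions are generated by a dynamic program with $N$ states, an efficient peeling mechanism has error $O(k^{3/2}\log N\sqrt{\log(1/\delta)}/\eps)$ (Theorem~\ref{thm:upper}). This covers shortest paths, sequence decoding, segmentation and budgeted selection.
\item For shortest paths with at most $k$ edges, every private oneshot mechanism has error nearly $k^2/(\eps+\delta)$ (Theorem~\ref{thm:main}). The noise may be correlated, biased, heavy-tailed and tailored to the graph.
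\end{itemize}
Thus oneshot mechanisms gain essentially nothing from approximate privacy on this problem, although the full gain is available.

The lower bound is our main contribution. To see the idea, consider two disjoint paths of $k$ edges. One person can shift the gap between their lengths by order $k$, and independent noise of scale $\lambda$ shifts it by order $\lambda\sqrt k$. So $\lambda\approx\sqrt k$ hides the person. Now replace each path by a network that offers many paths. The noisy optimum of a network can fluctuate far less than the length of a single path, a phenomenon known as superconcentration \citep{Cha14}. We construct networks in which the fluctuation is only $\lambda k^{\gamma}$, which forces $\lambda\gtrsim k^{1-\gamma}$. The difficulty is to do this with no assumption on the noise. We first deduce from accuracy alone that the noise, after subtracting a vertex potential, is nonnegative on the relevant edges and small on most of them. We then plant a random network whose own weights absorb any such noise.

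The closest earlier results are the oneshot upper bounds cited above. For general families of $k$-sets, the standard guarantees are $\widetilde O(k^2/\eps)$ from the exponential mechanism and $\widetilde O(k\sqrt m/\eps)$ from releasing all weights with Gaussian noise. To our knowledge, neither a $k^{3/2}$ bound for general dynamic programs nor a lower bound separating all oneshot mechanisms from the optimal rate was known. Our algorithm combines the depth reduction of \citet{VSBR83} with standard privacy accounting \citep{BS16,CR21,FZ21}. Our networks are versions of the hierarchical lattices that \citet{DG89} used to study directed polymers.

\subsection{Preliminaries}

Weight vectors $x,x'$ are \emph{adjacent} if $\|x-x'\|_\infty\le1$. For a multiset $S$ of items, $x(S)$ is its total weight. The \emph{error} of a mechanism is the supremum, over inputs, of its expected shortfall from the optimum. Logarithms are natural unless a base is shown.

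\begin{definition}[\citealp{DKMMN06,BS16}]
A mechanism $\M$ is \emph{$(\eps,\delta)$-differentially private} if $\PP(\M(x)\in E)\le e^\eps\,\PP(\M(x')\in E)+\delta$ for all adjacent $x,x'$ and all events $E$. It is \emph{$\rho$-zCDP} if the R\'enyi divergence of order $q$ between $\M(x)$ and $\M(x')$ is at most $q\rho$ for all $q>1$ and all adjacent $x,x'$.
\end{definition}

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private \citep{BS16}. Under $(\eps,\delta)$-differential privacy, the probability of an event changes by at most $\eps+\delta$ between adjacent inputs.

We use classical facts about independent standard Gumbel variables $G_b$. For positive numbers $W_b$, the maximum of $\log W_b+G_b$ is attained at $b$ with probability proportional to $W_b$. The maximum equals $\log\sum_bW_b+G$, where $G$ is again standard Gumbel. Finally, $\E e^{G/2}=\sqrt\pi$ and $\E e^{G/4}\ge1$.

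\section{Balanced Peeling and Oneshot Mechanisms}

We describe the peeling mechanism first and then state the lower bound.

\begin{definition}[Dynamic program]
A dynamic program has a public set of $N\ge2$ \emph{states}, each with a size $d(a)\in\{1,\dots,k\}$. The states of size one are the items. It has public \emph{rules} $a\to bc$ with $d(a)=d(b)+d(c)$, where the order of $b,c$ is immaterial. A \emph{derivation} from $a$ is a binary tree labeled by states, with root $a$ and items at the leaves, in which every internal node follows a rule. Some states that have derivations are designated as \emph{start states}. A feasible solution is the multiset of leaves of a derivation from a start state. The goal is to maximize $x(S)$.
\end{definition}

This is the usual normal form for a recursion built from $\max$ and $+$, in which each table entry also records the size of its solutions.

A \emph{piece} $(a,b)$ stands for the derivations from $a$ with one leaf, labeled $b$, left unexpanded. We call this leaf the hole. We write $(a,\bot)$ when there is no hole, and set $d(\bot)=0$. The size of $(a,b)$ is $d(a)-d(b)$. Its value $V(a,b)$ is the largest total weight of the leaves other than the hole. We have $V(i,\bot)=x_i$ for items and $V(a,a)=0$, and otherwise
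\begin{equation}\label{eq:table}
V(a,b)=\max_{a\to cc'}\ \{V(c,b)+V(c',\bot)\}.
\end{equation}
A piece is \emph{feasible} if its value is not $-\infty$; this does not depend on $x$. It is \emph{final} if it has size zero or equals $(i,\bot)$ for an item $i$.

A \emph{split} of a non-final piece is a list of parts obtained from a rule $c\to c_1c_2$ as follows.
\begin{itemize}
\item For $(a,\bot)$, the parts are $(a,c)$, $(c_1,\bot)$ and $(c_2,\bot)$.
\item For $(a,b)$ with $b\ne\bot$, the parts are $(a,c)$, $(c_1,b)$ and $(c_2,\bot)$. If $c_2$ is not an item, the last part is replaced by three parts, using a second rule as in the first case.
\end{itemize}
A split of a piece of size $d$ is \emph{balanced} if all its parts are feasible and all its non-final parts have size at most $d/2$. Its \emph{score} is the sum of the values of its parts.

\begin{algorithm}[ht]
\caption{Balanced peeling}\label{alg}
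\begin{algorithmic}[1]
\REQUIRE dynamic program, weights $x$, privacy parameter $\rho$
\ENSURE a feasible solution
\STATE compute the table \eqref{eq:table}, and set $\lambda_d=d^{2/3}\sqrt{3k/\rho}$
\STATE choose a start state $a$ with probability proportional to $\exp(V(a,\bot)/\lambda_k)$, and start a list with the piece $(a,\bot)$
\WHILE{the list contains a non-final piece}
\STATE let $d$ be the size of the first such piece
\STATE choose one of its balanced splits with probability proportional to $\exp(\text{score}/\lambda_d)$, and replace the piece by the parts
\ENDWHILE
\STATE return the items $i$ for which $(i,\bot)$ is in the list, with multiplicity
\end{algorithmic}
\end{algorithm}

Each choice in Algorithm~\ref{alg} is one run of Report Noisy Max with Gumbel noise. An ordinary traceback could make order $k$ choices whose scores have sensitivity of order $k$. Balanced peeling makes only about $k/d$ choices of sensitivity about $d$. This gives the following guarantee, proved in the supplementary material.

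\begin{theorem}[Peeling]\label{thm:upper}
Algorithm~\ref{alg} is $\rho$-zCDP, uses a number of operations polynomial in $N$ and $k$, and has error at most $73\,k^{3/2}\log N/\sqrt\rho$. In particular, for $\eps\le\log(1/\delta)$ and $\rho=\eps^2/(9\log(1/\delta))$, it is $(\eps,\delta)$-differentially private with error
\[
O\!\left(\frac{k^{3/2}\log N\sqrt{\log(1/\delta)}}{\eps}\right).
\]
\end{theorem}

Now consider the \emph{$k$-hop shortest path problem}. The items are the edges of the complete directed graph on $[n]\cup\{s,t\}$, and the weights are nonnegative. Let $\Pk$ be the set of simple $s$--$t$ paths with at most $k$ edges. The shortfall of an output $S$ is $x(S)-\min_{S'\in\Pk}x(S')$.

\begin{definition}[Oneshot mechanism]
A oneshot mechanism consists of a finite family $\F\supseteq\Pk$ of $s$--$t$ walks and a random real vector $Z$ indexed by the edges, neither depending on $x$. It returns a minimizer of $x(S)+Z(S)$ over $S\in\F$. Ties may be broken in any way.
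\end{definition}

The freedom in $\F$ lets the solver range over $\Pk$, over walks with at most $k$ edges as Bellman--Ford does, or over all simple paths. Only the returned solution has to be private. The noisy weights stay secret.

\begin{theorem}[Oneshot lower bound]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $k\ge C$, let $h\ge1$ be an integer with $2^h\le k/10$, and suppose that $\log n\ge Chk^{1/h}$. If $\eps+\delta\le1/4$, every $(\eps,\delta)$-differentially private oneshot mechanism for $k$-hop shortest paths has error at least
\[
\frac{c\,k^2}{8^h\,(\eps+\delta)\log k}.
\]
\end{theorem}

The range of privacy parameters includes the range $\eps\le0.2$, $\delta\le0.05$ of \citet{QSZ21}. The parameter $h$ trades the strength of the bound against the size of the graph.

\section{Applications to Structured Selection}

Shortest paths are generated by a dynamic program with states $(u,u',d)$, which stand for the walks of $d$ edges from $u$ to $u'$. The rules are $(u,u',d)\to(u,w,1)(w,u',d-1)$, and the start states are $(s,t,d)$ for $d\le k$. We run Algorithm~\ref{alg} on $-x$ and erase the cycles from the resulting walk, which cannot increase its weight. Since $N\le k(n+2)^2$, we obtain a separation.

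\begin{corollary}\label{cor}
Let $\eps\le0.2$, and let $\delta\le\min\{\eps,0.05\}$ be inverse polynomial in $k$.
\begin{enumerate}
\item For every fixed $\gamma\in(0,1)$, there is $n=k^{O(1)}$ for which every $(\eps,\delta)$-differentially private oneshot mechanism has error $\Omega(k^{2-\gamma}/\eps)$.
\item There is $n=k^{O(\log k)}$ for which every such mechanism has error at least $k^{2-o(1)}/\eps$.
\end{enumerate}
In both cases balanced peeling has error $k^{3/2}(\log k)^{O(1)}/\eps$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, take $h=\lfloor(\gamma/2)\log_8k\rfloor$ for the first claim, so that $k^{1/h}$ is bounded. Take $h=\lceil\log k/\log\log k\rceil$ for the second, so that $k^{1/h}\le\log k$. The last claim is Theorem~\ref{thm:upper}.
\end{proof}

The same dynamic program finds paths with exactly $k$ edges in an acyclic graph, for weights of either sign. This includes Viterbi decoding with $k$ transitions over $q$ symbols, and the partition of $q$ ordered points into $k$ scored intervals. In both cases the error under $\rho$-zCDP is $O(k^{3/2}\log(kq)/\sqrt\rho)$.

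Another example is top-$k$ selection when items have public nonnegative integer costs and the total cost must not exceed $b$. A state records the last chosen item, the number of items and their total cost. The error is $O(k^{3/2}\log(m(b+1))/\sqrt\rho)$, so a polynomial budget costs only a constant factor over the bound for ordinary top-$k$.

Ordinary top-$k$ is the case $b=0$ with zero costs. There, for $k\ll m$, $\eps=1$ and inverse polynomial $\delta$, error $\Omega(k^{3/2}\log m)$ is necessary \citep{SU17}. Hence Theorem~\ref{thm:upper} is optimal over dynamic programs, up to the factor $\sqrt{\log(1/\delta)}$.

\section{Proofs and Intuition}

This section proves Theorem~\ref{thm:main}. Set
\[
\ell=\lfloor(k/10)^{1/h}\rfloor,\quad L=\ell^h,\quad B=2^{12\ell+12},\quad \nu=100(B\ell)^{2h},\quad\theta=\tfrac1{128}.
\]
Then $\ell\ge2$ and $k/(10\cdot2^h)\le L\le k/10$. For $C$ large enough, the hypothesis on $n$ gives $n\ge1000k^2\nu$. Independently of $Z$, draw disjoint \emph{layers} $V_0,\dots,V_L\subset[n]$, each of size $\nu$, uniformly at random.

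Accuracy cannot force the entries of $Z$ to be small. Adding $\psi(u)-\psi(w)$ to every edge $(u,w)$ does not affect the mechanism, however large $\psi$ is. The next definition allows for this.

\begin{definition}[Flat noise]
A vector $Z$ is \emph{$\sigma$-flat} on the layers if there are a function $\psi$ and sets $V_j^\circ\subseteq V_j$ of size at least $(1-\theta)\nu$ such that the reduced noise
\[
z(u,w)=Z(u,w)+\psi(u)-\psi(w)\qquad(u\in V_{j-1},\ w\in V_j)
\]
has two properties. First, $z\ge0$. Second, each vertex of $V_j^\circ$ has $z>\sigma$ on at most $\theta\nu$ of its edges to the next layer, and on at most $\theta\nu$ of its edges from the previous layer.
\end{definition}

The theorem follows from two lemmas.

\begin{lemma}[Accurate noise is flat]\label{lem:flat}
If a oneshot mechanism has error at most $\alpha>0$, then for some $\sigma=O(\alpha\log k/k)$, with probability at least $0.99$ over $Z$ and the layers, $Z$ is $\sigma$-flat.
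\end{lemma}

\begin{lemma}[Flat noise is not private]\label{lem:attack}
If $Z$ is $\sigma$-flat with probability at least $0.99$, there are nonnegative inputs $x^+,x^-$ and an event $E$ such that
\[
\|x^+-x^-\|_\infty\le15\cdot8^h\sigma/k,\qquad\PP(\M(x^+)\in E)-\PP(\M(x^-)\in E)\ge0.8.
\]
\end{lemma}

Lemma~\ref{lem:flat} is proved in the supplementary material. Its idea is that many places of unusually favorable noise could be strung into one path, which would attract the mechanism even when that path is bad. For independent Laplace noise of scale $\lambda$, flatness with $\sigma=O(\lambda\log n)$ is immediate. Lemma~\ref{lem:attack} then shows that the scale must be nearly linear in $k$, in contrast to $\widetilde O(\sqrt k)$ for top-$k$.

Flatness leaves a constant fraction of the edges without any upper bound. We therefore need to know that the endpoints of a long chain have only bounded influence. Call a matrix $K:V_j\times V_{j'}\to[0,1]$ \emph{dense} if each row indexed by $V_j^\circ$, and each column indexed by $V_{j'}^\circ$, has at most $\theta\nu$ entries below $1/16$.

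\begin{lemma}\label{lem:chain}
Let $K_i:V_{j_{i-1}}\times V_{j_i}\to[0,1]$ be dense for $i=1,\dots,\ell$. Define
\[
H(w_0,w_\ell)=\E\prod_{i=1}^\ell K_i(w_{i-1},w_i),
\]
where $w_1,\dots,w_{\ell-1}$ are independent and uniform in their layers. There is $\mu\ge64^{2-\ell}$ such that $H\le\mu$ everywhere and $H\ge2^{-10}\mu$ on $V_{j_0}^\circ\times V_{j_\ell}^\circ$.
\end{lemma}

\begin{proof}
Write $\bar f$ for the average of a function $f\ge0$ on a layer, and call $f$ \emph{spread} if $\max f\le64\bar f$. Let $(Kf)(u)=\E_wK(u,w)f(w)$. Suppose that $K$ is dense and $f$ is spread. Then $Kf\le\bar f$ everywhere, and for $u\in V_j^\circ$,
\begin{equation}\label{eq:spread}
(Kf)(u)\ge\tfrac1{16}\,(\bar f-64\theta\bar f)=\bar f/32.
\end{equation}
So $Kf$ has average at least $\bar f/64$ and is spread. The same holds for the transpose $K^*$.

Let $g=K_{\ell-1}^*\cdots K_2^*\mathbf 1$, with $g=\mathbf 1$ if $\ell=2$, and let $\mu=\bar g$. Then $g$ is spread and $\mu\ge64^{2-\ell}$. Bounding $K_1$ and $K_\ell$ by one gives $H\le\mu$.

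Let $u\in V_{j_0}^\circ$ and $u'\in V_{j_\ell}^\circ$. The column $K_\ell(\cdot,u')$ is spread, and hence so is $f=K_2\cdots K_{\ell-1}[K_\ell(\cdot,u')]$. Two applications of \eqref{eq:spread} give
\[
H(u,u')=(K_1f)(u)\ge\bar f/32=(K_\ell^*g)(u')/32\ge2^{-10}\mu.\qedhere
\]
\end{proof}

What matters is that the ratio $2^{-10}$ does not depend on $\ell$. It lets us multiply the length of a network by $\ell$ while multiplying its fluctuations by only four.

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
\textbf{The network.} Let $\kappa_i=4^i\sigma$. For $j$ a multiple of $\ell^i$, we define a random level-$i$ network from $u\in V_j$ to $u'\in V_{j+\ell^i}$. At level zero it is the edge $(u,u')$. At level $i+1$ it consists of $B$ independent \emph{branches} in parallel. A branch is built in three steps:
\begin{enumerate}
\item draw one uniform \emph{junction} from each of $V_{j+\ell^i},\dots,V_{j+(\ell-1)\ell^i}$;
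\item join $u$, the junctions and $u'$ in series by $\ell$ independent level-$i$ networks;
\item give the branch a \emph{bonus} $\kappa_iG$, where $G$ is a fresh standard Gumbel variable.
\end{enumerate}
The full network has level $h$ and uniform endpoints $u_*\in V_0$ and $u_*'\in V_L$. It is independent of $Z$. For now we regard all junctions as distinct nodes, even if two of them are drawn as the same vertex.

Condition on $Z$ and the layers, and suppose that $Z$ is $\sigma$-flat. The \emph{reward} of a path is the sum of the bonuses of its branches, minus its $z$-length. Let $Y_i(u,u')$ be the largest reward in a level-$i$ network from $u$ to $u'$.

\medskip\noindent\textbf{The invariant.} We claim that for each $i$ and $j$ there is a number $a_{ij}$, not depending on the endpoints, such that $U_i=\exp((Y_i-a_{ij})/\kappa_i)$ satisfies
\begin{equation}\label{eq:inv}
\E U_i(u,u')^2\le1\ \text{ for all }u,u',\qquad\text{and the matrix }\E U_i\text{ is dense}.
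\end{equation}
For $i=0$, take $a_{0j}=0$. Then $U_0=e^{-z/\sigma}$, and \eqref{eq:inv} follows from flatness.

Assume \eqref{eq:inv} at level $i$. For branch $b$ of a level-$(i+1)$ network, let $W_b$ be the product of the $\ell$ variables $U_i$ along it. For fixed endpoints, $W_1,\dots,W_B$ are independent and identically distributed. The factors of $W_b$ are independent given its junctions, so $\E W_b^2\le1$ and $\E W_b=H(u,u')$, with $H$ as in Lemma~\ref{lem:chain}.

Call $(u,u')$ \emph{typical} if both vertices lie in their sets $V^\circ$. Then $H\ge2^{-10}\mu\ge2^{-6\ell}$. By Chebyshev's inequality, the average $\overline W$ over any fixed set of at least $B/2$ branches satisfies
\begin{equation}\label{eq:cheb}
\PP\bigl(|\overline W-H|>H/2\bigr)\le\frac8{BH^2}\le2^{-9}.
\end{equation}

Let $\overline W$ now be the average over all branches. By the Gumbel identity,
\[
Y_{i+1}=\text{constant}+\kappa_i(\log\overline W+G),
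\]
where $G$ is standard Gumbel and independent of $\overline W$, and the constant does not depend on $u,u'$. Since $\kappa_{i+1}=4\kappa_i$, we can choose $a_{i+1,j}$ so that
\[
U_{i+1}=\tfrac23\,(\overline W/\mu)^{1/4}e^{G/4}.
\]
Jensen's inequality and $H\le\mu$ give $\E U_{i+1}^2\le\frac49\sqrt\pi\le1$. For a typical pair, \eqref{eq:cheb} shows that $\overline W/\mu\ge2^{-11}$ with probability at least $3/4$. Hence $\E U_{i+1}\ge\frac23\cdot\frac34\cdot\frac18=\frac1{16}$. This proves \eqref{eq:inv} at level $i+1$.

\medskip\noindent\textbf{A small shift decides the winner.} Divide the $B$ top-level branches into a left half and a right half. The pair $(u_*,u_*')$ is typical with probability at least $1-2\theta$. In that case, by \eqref{eq:cheb}, the sums of $W_b$ over the two halves are within a factor of three of each other, except with probability $2^{-8}$. Put
\[
\tau=6\kappa_{h-1}/L\le15\cdot8^h\sigma/k.
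\]
Every path has $L$ edges, so adding $\tau$ to each edge of one half multiplies its variables $W_b$ by $e^{-6}$. If the two sums were within a factor of three, that half then contains an optimal path with probability at most $3e^{-6}$.

\medskip\noindent\textbf{The inputs.} The network has fewer than $(B\ell)^h$ junctions. By the choice of $\nu$, they are distinct vertices with probability at least $0.99$. The network is then a subgraph of the complete graph, and we assign weights as follows.

Start from zero, and subtract each bonus from the edges of its branch that leave the branch's first vertex. Add a common constant to all network edges to make them nonnegative. Give weight zero to $(s,u_*)$ and $(u_*',t)$, and a large weight $M$ to every remaining edge. Obtain $x^+$ by adding $\tau$ on the right half, and $x^-$ by adding $\tau$ on the left half.

Since $\F$ is finite, we can choose $M$, depending on the network and on the law of $Z$, so that with probability at least $0.99$ no minimizer for either input uses a remaining edge. The $s$--$t$ walks avoiding those edges are exactly the paths through the network, and they belong to $\Pk$. On these paths $Z$ and $z$ differ by a constant, so minimizing the noisy weight is the same as maximizing the shifted reward.

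Let $E$ be the event that the output passes through the left half. The total failure probability is at most
\[
0.01+2\theta+2^{-8}+6e^{-6}+0.01+0.01<0.1.
\]
Outside these failures, the junctions are distinct, all minimizers for $x^+$ are in $E$, and no minimizer for $x^-$ is. The network is independent of $Z$, so some fixed network has this property with probability at least $0.9$ over $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha>0$ be any finite upper bound on the error. Lemmas~\ref{lem:flat} and~\ref{lem:attack} give inputs at distance $\tau=O(8^h\alpha\log k/k^2)$ on which the probabilities of an event differ by $0.8$. The segment between them can be crossed in $\lceil\tau\rceil$ steps between adjacent nonnegative inputs. Hence $(\tau+1)(\eps+\delta)\ge0.8$. Since $\eps+\delta\le1/4$, we get $\tau\ge1/(2(\eps+\delta))$, which is the claimed bound on $\alpha$.
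\end{proof}

\section{Discussion}

The $\sqrt k$ saving from approximate differential privacy extends from top-$k$ selection to all dynamic programs, and it can be obtained efficiently. The equivalence of oneshot and peeling does not extend. Balanced peeling gives large noise to the few decisions that affect many items and small noise to the rest. Noise attached to the items cannot imitate this, because the private weights determine which edges carry the important decisions.

Our lower bound is asymptotic, and its constants are large. It concerns additive noise followed by exact optimization. It does not cover nonlinear preprocessing of the weights, and it does not rule out good oneshot mechanisms for particular public graphs. It would be interesting to characterize the feasible families on which one shot suffices. We also leave open whether error $\widetilde O(k^{3/2}/\eps)$ is attainable for every family of $k$-sets, including those with no small dynamic program.

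\begin{thebibliography}{99}

\bibitem[Bun and Steinke(2016)]{BS16}
Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Cesar and Rogers(2021)]{CR21}
Cesar, M. and Rogers, R. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.

\bibitem[Chatterjee(2014)]{Cha14}
Chatterjee, S. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Derrida and Griffiths(1989)]{DG89}
Derrida, B. and Griffiths, R. B. Directed polymers on disordered hierarchical lattices. \emph{Europhysics Letters}, 8(2), 1989.

\bibitem[Durfee and Rogers(2019)]{DR19}
Durfee, D. and Rogers, R. Practical differentially private top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.

\bibitem[Dwork et~al.(2006a)]{DKMMN06}
Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

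\bibitem[Dwork et~al.(2006b)]{DMNS06}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2015)]{DSZ15}
Dwork, C., Su, W., and Zhang, L. Private false discovery rate control. arXiv:1511.03803, 2015.

\bibitem[Feldman and Zrnic(2021)]{FZ21}
Feldman, V. and Zrnic, T. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

\bibitem[Imola et~al.(2026)]{IPR26}
Imola, J., Pagh, R., and Retschmeier, L. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

\bibitem[McSherry and Talwar(2007)]{MT07}
McSherry, F. and Talwar, K. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Pagh et~al.(2025)]{PRWZ25}
Pagh, R., Retschmeier, L., Wu, H., and Zhang, H. Optimal bounds for private minimum spanning trees via input perturbation. In \emph{PODS}, 2025.

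\bibitem[Qiao et~al.(2021)]{QSZ21}
Qiao, G., Su, W. J., and Zhang, L. Oneshot differentially private top-$k$ selection. In \emph{ICML}, 2021.

\bibitem[Sealfon(2016)]{Sea16}
Sealfon, A. Shortest paths and distances with differential privacy. In \emph{PODS}, 2016.

\bibitem[Steinke and Ullman(2017)]{SU17}
Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem[Valiant et~al.(1983)]{VSBR83}
Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. Fast parallel computation of polynomials using few processors. \emph{SIAM Journal on Computing}, 12(4), 1983.

\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Balanced splits lose nothing.} Derivations of the parts of a split can be glued into a derivation of the piece. So the output is feasible, and no split scores more than the value of its piece. Conversely, fix an optimal derivation of a non-final piece of size $d$.

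If the piece is $(a,\bot)$, then $d\ge2$. Descend from the root as long as some child has size greater than $d/2$. We stop at an internal node $c$ of size greater than $d/2$ whose children have size at most $d/2$. The rule at $c$ gives three parts of size at most $d/2$.

If the piece is $(a,b)$ with $b\ne\bot$, let $c$ be the last node on the path from the root to the hole with $d(c)-d(b)>d/2$. Let $c_1$ be its child on this path and $c_2$ its other child. The parts $(a,c)$ and $(c_1,b)$ have size at most $d/2$. Either $c_2$ is an item, or the first case cuts its subtree into parts of size at most $d(c_2)/2\le d/2$.

Hence the best balanced split scores exactly the value of the piece. A piece has at most $N^3+N^6\le N^7$ splits.

\medskip\noindent\textbf{Counting the choices.} Let $d_1,d_2,\dots$ be the sizes of the pieces that are split, and put $d_0=k$ for the choice of the start state. The sizes of the parts add up to the size of their piece. Among split pieces with sizes in $[2^j,2^{j+1})$, none descends from another, so their sizes sum to at most $k$. On every run, therefore,
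\begin{equation}\label{eq:count}
\sum_{i\ge0}d_i^{2/3}\le k^{2/3}+k\sum_{j\ge0}2^{-j/3}\le6k.
\end{equation}
In particular there are $O(k)$ choices, which gives the running time.

\medskip\noindent\textbf{Privacy.} Fix adjacent $x,x'$ and the history before a choice with size $d$. The options are the same for both inputs, and their scores $f,f'$ differ by at most $d$. Let $p,p'$ be the two distributions of the choice, and define
\[
\Psi(\xi)=\log\sum_o\exp\bigl((f'(o)+\xi(f(o)-f'(o)))/\lambda_d\bigr).
\]
The second derivative of $\Psi$ is a variance of $(f-f')/\lambda_d$, so it is at most $d^2/\lambda_d^2$. For $q>1$ this gives
\begin{align*}
\log\sum_op(o)^qp'(o)^{1-q}&=\Psi(q)-q\Psi(1)+(q-1)\Psi(0)\\
&\le q(q-1)\frac{d^2}{2\lambda_d^2}=q(q-1)\frac{\rho\,d^{2/3}}{6k}.
\end{align*}
Thus, on input $x'$, the running product of the factors
\[
\bigl(p(o)/p'(o)\bigr)^q\exp\bigl(-q(q-1)\rho\,d^{2/3}/(6k)\bigr)
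\]
is a supermartingale. By \eqref{eq:count}, the $q$th moment of the likelihood ratio of the whole transcript is at most $e^{q(q-1)\rho}$. So the transcript, and hence the output, is $\rho$-zCDP.

\medskip\noindent\textbf{Error.} A choice among at most $N^7$ options, with probabilities proportional to $e^{f/\lambda}$, has expected score
\[
\lambda\log\sum_oe^{f(o)/\lambda}-\lambda\cdot\text{entropy}\ \ge\ \max f-7\lambda\log N.
\]
The shortfall of the output is the sum of the shortfalls of the choices. By \eqref{eq:count}, its expectation is at most
\[
7\log N\cdot6k\sqrt{3k/\rho}\le73\,k^{3/2}\log N/\sqrt\rho.
\]
The $(\eps,\delta)$ statement follows from the conversion in the preliminaries.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Let $Z_*=\min_{S\in\Pk}Z(S)$, and set
\[
A=\alpha\bigl(1+1000\log(1000k)\bigr),\quad\eta=\theta/5,\quad\lambda=\frac{200A}{\eta^2k},\quad r=\lfloor k/10\rfloor.
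\]
We prove the lemma with $\sigma=4\lambda$. Recall that $k$ exceeds a large absolute constant and that $n\ge1000k^2\nu$.

\medskip\noindent\textbf{Step 1: each fixed path is nearly optimal for the noise.} We claim that every $S_0\in\Pk$ satisfies
\begin{equation}\label{eq:fixed}
\PP\bigl(Z(S_0)>Z_*+A\bigr)\le0.002.
\end{equation}
Let $D(S)$ count the steps of $S$ that use edges outside $S_0$. Consider the input with weight zero on $S_0$ and weight $T>0$ elsewhere. The shortfall of $S$ is $TD(S)$, and the noisy optimum is
\[
g(T)=\min_{S\in\F}\{Z(S)+TD(S)\}.
\]
This function is nondecreasing, concave and piecewise linear. Its right derivative $g'(T)$ is the least value of $D$ among the minimizers. Accuracy therefore gives $\E g'(T)\le\alpha/T$.

Let $T_0=\alpha/k$ and $T_1=1000\alpha$. Then $g(T_0)\le Z_*+\alpha$, and integration gives $\E[g(T_1)-g(T_0)]\le\alpha\log(1000k)$. By Markov's inequality, $g(T_1)\le Z_*+A$ with probability at least $0.999$. Since $g'(T_1)$ is a nonnegative integer, it is zero with probability at least $0.999$. In that case $g(T_1)=Z(S_0)$, because $S_0$ is the only $s$--$t$ walk with $D=0$. This proves \eqref{eq:fixed}.

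Draw $u_1,\dots,u_{3r}$ independently and uniformly from $[n]$. Call the sequence \emph{successful} if its vertices are distinct and the path $s,u_1,\dots,u_{3r},t$ has $Z$-length at most $Z_*+A$. By \eqref{eq:fixed} and Markov's inequality, with probability at least $1-2(0.002+k^2/n)\ge0.995$ over $Z$, the sequence is successful with conditional probability at least $1/2$. Fix such a $Z$ for the rest of the proof.

\medskip\noindent\textbf{Step 2: most edges are close to a potential difference.} For distinct $u,w,u'$, let
\[
\Delta(u,w,u')=Z(u,w)+Z(w,u')-Z(u,u').
\]
Let $p_+$ be the probability that a uniform triple is distinct and has $\Delta>\lambda$. Define $p_-$ in the same way with $\Delta<-\lambda$.

In a successful sequence, delete the middle vertex of every triple $(u_{3j-2},u_{3j-1},u_{3j})$ with $\Delta>\lambda$. The new path is in $\Pk$, so there are at most $A/\lambda$ such triples. Thus a $\mathrm{Binomial}(r,p_+)$ variable is at most $A/\lambda$ with probability at least $1/2$.

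Next, draw fresh uniform vertices $w_1,\dots,w_r$. Insert $w_j$ between $u_{3j-2}$ and $u_{3j-1}$ whenever the resulting triple has $\Delta<-\lambda$. With probability at least $1/2-k^2/n\ge1/4$, the sequence is successful and all $4r$ vertices are distinct. The new path is then in $\Pk$. Thus a $\mathrm{Binomial}(r,p_-)$ variable is at most $A/\lambda$ with probability at least $1/4$.

By Chebyshev's inequality, a binomial variable with mean greater than $16$ is at most half its mean with probability less than $1/4$. Hence
\[
p_\pm\le\max\{2A/\lambda,16\}/r\le\eta^2/5.
\]
All but a fraction $p_++p_-+3/n\le\eta^2$ of the triples are therefore distinct with $|\Delta|\le\lambda$. Fix a first vertex $v$ for which the same bound holds. Set $\phi(v)=0$ and $\phi(w)=Z(v,w)$ for $w\ne v$, and let
\[
y(u,w)=Z(u,w)+\phi(u)-\phi(w).
\]
Call $(u,w)$ \emph{tame} if $u\ne w$ and $|y(u,w)|\le\lambda$. Since $y(u,w)=\Delta(v,u,w)$ for distinct $v,u,w$, at most $\eta^2n^2$ pairs are not tame. Call a vertex \emph{good} if at most $\eta n$ of its outgoing pairs, and at most $\eta n$ of its incoming pairs, are not tame. At most $2\eta n$ vertices are not good.

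\medskip\noindent\textbf{Step 3: cheap paths meet a small set.} Write $|Q|$ for the number of edges of a path $Q$. Call a simple path in $[n]$ \emph{cheap} if its endpoints are good, $1\le|Q|\le k/10$, and $y(Q)<-3\lambda|Q|$. We claim that some set $X$ of at most $k$ vertices meets every cheap path.

Since $4\eta+\eta^2<1/2$, there is a successful sequence in which $u_1,u_2$ are good and $(u_1,u_2)$ is tame. Let $S_0$ be its path. Greedily select cheap paths $Q_1,Q_2,\dots$ that are vertex-disjoint from $S_0$ and from each other. Stop when none is left, or when their total number $q$ of edges exceeds $k/10$.

Suppose that the latter happens, after $p$ paths. Then $p\le q\le k/5$. Any good vertex can be joined to any other by two tame edges, through at least $(1-2\eta)n$ choices of middle vertex. Using $p+1$ such connections through unused vertices, replace the edge $(u_1,u_2)$ of $S_0$ by a detour along $Q_1,\dots,Q_p$. The new path is simple and has at most $3r+3q+2\le k$ edges. The potential $\phi$ telescopes, so the $Z$-length changes by at most
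\[
2(p+1)\lambda-3\lambda q+\lambda\le(3-q)\lambda<-A.
\]
This contradicts $Z(S_0)\le Z_*+A$. So the selection ends with no disjoint cheap path left and $q\le k/10$. The vertices of $S_0$ and of the selected paths form the required set $X$.

\medskip\noindent\textbf{Step 4: passing to the layers.} The layers avoid $X$ except with probability $k^2\nu/n\le0.001$. By Hoeffding's inequality for sampling without replacement, the following also hold, except with probability $3(L+1)\nu e^{-2\eta^2\nu}\le0.001$:
\begin{itemize}
\item each layer has at most $3\eta\nu$ vertices that are not good;
\item each good vertex in a layer has at most $2\eta\nu$ non-tame edges to the next layer, and at most $2\eta\nu$ from the previous layer.
\end{itemize}
Assume these properties, and let $V_j^\circ$ be the set of good vertices of $V_j$.

It remains to correct the potential at the other vertices. Set $\chi=0$ on good vertices, and $\chi=M$ on $V_0\setminus V_0^\circ$ for a large number $M$. For $w\in V_j\setminus V_j^\circ$ with $j\ge1$, set
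\[
\chi(w)=\min_{u\in V_{j-1}}\{\chi(u)+y(u,w)+3\lambda\}.
\]
With $\psi=\phi+\chi-3\lambda j$ on $V_j$, the reduced noise is
\[
z(u,w)=\chi(u)+y(u,w)+3\lambda-\chi(w).
\]
If $w$ is not good, then $z(u,w)\ge0$ by the definition of $\chi(w)$. If $w$ is good, follow the minimizers back from $u$ until reaching a good vertex or $V_0$. This traces a simple path $Q$ that ends at $w$, avoids $X$ and has at most $L\le k/10$ edges. If $Q$ starts at a good vertex, then $z(u,w)=y(Q)+3\lambda|Q|\ge0$ by Step~3. Otherwise $z(u,w)=M+y(Q)+3\lambda|Q|$, which is nonnegative for large $M$.

Finally, $z\le4\lambda$ on every tame edge between good vertices. So each vertex of $V_j^\circ$ has at most $5\eta\nu=\theta\nu$ edges with $z>4\lambda$ in each direction, and $Z$ is $4\lambda$-flat. The total failure probability is at most $0.007$.\qed

\end{document}
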